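# The Optimal Approximation Ratio for Sums of Concave over Modular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Sums of concave over modular functions (SCMs) are widely used objectives for subset selection, and they can often be approximated better than general submodular functions. The best possible ratio has been known when the weights are 0 or 1. We determine it for arbitrary weights. For every concave activation $\phi$ and weights in $[0,1]$, the threshold under cardinality, matroid and knapsack constraints is

$$\alpha(\phi)=\inf_{t>0}\frac{\mathbb E\,\phi\big(\mathrm{Poi}(\lfloor t\rfloor)+(t-\lfloor t\rfloor)\,\mathrm{Poi}(1)\big)}{\phi(t)},$$

where the Poisson variables are independent. The ratio $\alpha(\phi)-\varepsilon$ is achievable, and $\alpha(\phi)+\varepsilon$ is NP-hard. The algorithm rests on an explicit concave extension and a sharp decoupling inequality for bounded weights. Under cardinality and partition matroid constraints it takes $O(\varepsilon^{-1}\log^2n)$ gradient iterations and needs no smoothness. Under a knapsack constraint it takes nearly linear time for fixed $\varepsilon$, with no loss of a factor $1/2$.

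## 1 Introduction

Monotone submodular functions model diminishing returns in data selection, summarization and facility placement. They can be maximized within $1-1/e$ under a cardinality, knapsack or matroid constraint (Nemhauser et al., 1978; Sviridenko, 2004; Calinescu et al., 2011). No better ratio is possible even for coverage unless P = NP (Feige, 1998). Better guarantees must therefore use the form of the objective, which for an SCM is $f(S)=\sum_{i\in V}\phi_i(m_i(S))$.

One line of work runs gradient ascent on a concave extension and then rounds (Karimi et al., 2017; Bai et al., 2018). Our starting point is the main theorem of Lv et al. (2026). For smooth activations it uses $O(\sqrt{n/\varepsilon})$ iterations and gives the ratio

$$(1-\varepsilon)\rho,\qquad \rho=\max_{\eta\in[0,1]}(1-\eta)\big(1-|V|e^{-\eta^2\Delta}\big),\qquad \Delta=k\min_{i\in V}\frac{\min_j m_i(j)}{\max_j m_i(j)},\tag{1}$$

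where $k$ is the rank of the constraint. For a knapsack, $k$ becomes $B/\max_j c_j$ and the ratio is halved. This bound deteriorates with $|V|$, and it is vacuous as soon as one weight is zero.

A second line of work finds exact thresholds for weights in $\{0,1\}$. Following Barman et al. (2020) and Dudycz et al. (2020), Barman et al. (2021) achieved the *Poisson concavity ratio* $\inf_{k\in\mathbb Z_{>0}}\mathbb E\phi(\mathrm{Poi}(k))/\phi(k)$ and proved it optimal for sublinear $\phi$. Fahrbach et al. (2026) reached this ratio with an accelerated method. For real weights, the decoupling inequality of Makarychev & Sviridenko (2018) bounds the rounding ratio of a configuration LP by $\inf_{t>0}\mathbb E\phi(t\,\mathrm{Poi}(1))/\phi(t)$. That bound ignores the size of the weights, and it equals $1-1/e$ for every bounded $\phi$.

Table 1: Guarantees for SCM maximization. On 0/1 weights, $\alpha$ is the Poisson concavity ratio.

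| Method | Objective | Constraint | Ratio | Iterations |
|---|---|---|---|---|
| Lv et al. (2026) | smooth SCM | cardinality, partition matroid | $(1-\varepsilon)\rho$ | $O(\sqrt{n/\varepsilon})$ |
| Lv et al. (2026) | smooth SCM | knapsack | $(1-\varepsilon)\rho/2$ | $O(\sqrt{n/\varepsilon})$ |
| Barman et al. (2021) | 0/1 weights | matroid | $\alpha$ | LP solver |
| Fahrbach et al. (2026) | 0/1 weights | cardinality | $\alpha-\varepsilon$ | $O(\varepsilon^{-1}n\sqrt{\log n})$ |
| **This work** | any SCM | cardinality, partition matroid | $\alpha-\varepsilon$, optimal | $O(\varepsilon^{-1}\log^2 n)$ |
| **This work** | any SCM | knapsack | $\alpha-\varepsilon$, optimal | polylogarithmic for fixed $\varepsilon$ |
| **This work** | any SCM | matroid | $\alpha-\varepsilon$, optimal | LP solver |

We settle the weighted problem for every activation. Theorem 2 achieves $\alpha(\phi)-\varepsilon$, and Theorem 3 proves matching hardness with no growth assumption on $\phi$. The threshold can differ from both earlier expressions. For $\phi(t)=\min\{t,3/2\}$, they are about $0.632$ and $0.764$, whereas the threshold is $1-13/(6e^2)\approx0.707$. On instances with $\Delta\ge1$ we also obtain $1-1/(2\sqrt{\lfloor\Delta\rfloor})$ in place of $\rho$. This is never smaller, and it does not depend on $|V|$. Our iteration bound improves on $\sqrt{n/\varepsilon}$ for $\varepsilon\gg(\log^4n)/n$. The results are theoretical, and we report no experiments.

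## 2 Background and Problem Setup

Let $\mathcal N=\{1,\dots,n\}$.

**Definition 1 (SCM).** An SCM is a function $f(S)=\sum_{i\in V}\phi_i(m_i(S))$, where $m_i(S)=\sum_{j\in S}m_i(j)$ has nonnegative weights, and each $\phi_i:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is concave, nondecreasing and not identically zero, with $\phi_i(0)=0$.

We take all weights in $[0,1]$. Any SCM has this form after dividing $m_i$ by its largest weight and rescaling the argument of $\phi_i$. Write $m_i(x)=\sum_jm_i(j)x_j$. The multilinear extension $F_m(x)$ is the expected value of $f$ on a set containing each $j$ independently with probability $x_j$.

We use the following facts from Calinescu et al. (2011). The function $F_m$ is monotone, concave along nonnegative directions, and convex along $a\mathbf e_j-a'\mathbf e_{j'}$ for $a,a'\ge0$. Given $x$ in a matroid polytope, pipage rounding finds in polynomial time a random independent set $S$ with $\mathbb Ef(S)\ge F_m(x)$.

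A knapsack constraint $c(S)\le B$ relaxes to $\{x\in[0,1]^n:c\cdot x\le B\}$. We assume $0<c_j\le B$. Cardinality is the case of unit costs, and a partition matroid relaxes to a product of such polytopes. We write $\mathcal P$ for the relaxation and $\mathrm{OPT}$ for the largest value of a feasible set.

Let $\Pi_0,\Pi_1,\dots$ be independent Poisson variables of mean 1. For an integer $K\ge0$, put

$$Z_t=\Pi_1+\dots+\Pi_{\lfloor t\rfloor}+(t-\lfloor t\rfloor)\Pi_0,\qquad \alpha_K(\phi)=\inf_{t>0,\ t\ge K}\frac{\mathbb E\phi(Z_t)}{\phi(t)}.$$

Thus $\alpha(\phi)=\alpha_0(\phi)$. For an instance, let $\alpha_K=\min_i\alpha_K(\phi_i)$ and $\alpha=\alpha_0$. Call $K$ *admissible* if $m_i(x)\ge K$ for every $i$ and every coordinatewise maximal $x\in\mathcal P$. The value $K=0$ is always admissible.

The weights are given explicitly, and $N$ is $n+|V|$ plus the number of nonzero weights. Arithmetic operations, exponentials, logarithms and evaluations of $\phi_i$ have unit cost. Let $R\ge1$ bound the reciprocals of the nonzero weights and the ratios $B/c_j$. The notation $\widetilde O$ hides powers of $\log(NR/\varepsilon)$. Throughout, $\varepsilon$ is at most a small absolute constant.

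## 3 Optimization for SCM Maximization

We keep the three steps used by Lv et al. (2026): relax, ascend and round. The main change is the relaxation, whose rounding loss is exactly the hardness threshold. We also give an ascent method suited to it, and a treatment of expensive items that removes the knapsack loss.

**Continuous Relaxation.** The usual extension $\sum_i\phi_i(m_i(x))$ is too weak. For $\sum_j\sqrt{x_j}$ under the constraint $|S|\le1$, it has maximum $\sqrt n$ although $\mathrm{OPT}=1$.

We first treat a single function $\min\{m(S),b\}$. Write $b=q+s$ with $q\in\mathbb Z_{\ge0}$ and $s\in(0,1]$. Put $m^{\tau}(x)=\sum_j\min\{m(j),\tau\}x_j$ and define

$$G_{m,b}(x)=\min\big\{\,b,\ \ m^{b}(x),\ \ q(1-s)+m^{s}(x)\,\big\}.\tag{2}$$

The third term is a mixed-integer rounding inequality in the sense of Nemhauser & Wolsey (1990). A related water-filling relaxation appears in Feng et al. (2026).

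Appendix C approximates each $\phi_i$ from below by $\tilde\phi_i(t)=\sum_b\gamma_{ib}\min\{t,b\}$, with $\widetilde O(\varepsilon^{-1/2})$ positive coefficients $\gamma_{ib}$. Our relaxation is the monotone concave function

$$G(x)=\sum_{i\in V}\sum_b\gamma_{ib}\,G_{m_i,b}(x).\tag{3}$$

Appendix C also verifies that each summand is a unit in the following sense.

**Definition 2 (Unit).** A *unit* $G_\kappa$ is the minimum of the entries of an affine map $\ell_\kappa(x)=(b_\kappa,\ u_\kappa\cdot x,\ d_\kappa+v_\kappa\cdot x)$, with $b_\kappa>0$, $d_\kappa\ge0$ and $0\le v_\kappa\le u_\kappa$, such that

$$G_\kappa(x)\ge\min\{b_\kappa,\ u_\kappa\cdot x/2\}\qquad\text{for all }x\ge0.\tag{4}$$

The third entry may be absent. We write $M_\kappa$ for the matrix of the linear part of $\ell_\kappa$.

**Accelerated Approximate Mirror Ascent.** Given positive vectors $p$ and $w$, call $z\in\mathcal P$ an *approximate projection* of $w$ if

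$$0<z\le w\quad\text{and}\quad\sum_jp_j\ln(w_j/z_j)(x_j-z_j)\le0\ \text{ for all }x\in(1-\varepsilon)\mathcal P.\tag{5}$$

Let $\mu=\max_j\sum_\kappa u_{\kappa j}$. A unit with $u_\kappa=0$ vanishes, so we remove it and assign it $\hat y_\kappa=(0,1,0)$. If no unit remains, we return $\hat x=0$.

---

**Algorithm 1** Staged Mirror Ascent

Set $T=\lceil800\varepsilon^{-1}\ln(3n)\rceil$, $L=\lceil\log_2(n+1)\rceil$, $\sigma_r=2^{r-1}/(2^L-1)$ and $\hat x=0$. For $r=1,\dots,L$:

1. Let $A_r=\{\kappa:u_\kappa\cdot\hat x<2b_\kappa\}$. Let $U_r$ contain each unit $\kappa\in A_r$ together with a *bonus unit* $\varepsilon\min\{16b_\kappa/\sigma_r,\ u_\kappa\cdot x\}$.
2. Set $p=(\mu/n)\mathbf 1+2\sum_{\kappa\in A_r}u_\kappa$ and $z_0=\mathbf 1/n$.
3. For $t=1,\dots,T$:
   - Set $\bar z_t=\frac1t\big(z_{t-1}+\sum_{s=1}^{t-1}z_s\big)$.
   - For $\kappa\in U_r$, let $y_{\kappa,t}$ be the probability vector minimizing $t\,y\cdot\ell_\kappa(\bar z_t)+(u_\kappa\cdot z_{t-1})\|y\|_2^2$. Use $y_{\kappa,0}=y_{\kappa,1}$.
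   - Set $g_t=\sum_{\kappa\in U_r}\big[M_\kappa^\top y_{\kappa,t}+(\|y_{\kappa,t-1}\|_2^2-\|y_{\kappa,t}\|_2^2)u_\kappa\big]$.
   - Let $z_t$ be an approximate projection of $w$, where $w_j=z_{t-1,j}\exp(g_{t,j}/(100p_j))$.
4. Put $x_r=\bar z_T$ and add $\sigma_rx_r$ to $\hat x$. Let $\bar y_{\kappa,r}=\frac1T\sum_{t=1}^Ty_{\kappa,t}$ for $\kappa\in U_r$, and $\bar y_{\kappa,r}=(1,0,0)$ for the original units outside $A_r$.

Return $\hat x$, and $\hat y_\kappa=\sum_r\sigma_r\bar y_{\kappa,r}$ for each original unit.

---

The inner loop uses the area-convex regularizer of Sherman (2017); see also Jambulapati & Tian (2023). Removing saturated terms follows Young (2001). The bonus units make the dependence on the width telescope over the stages. Diakonikolas & Kornowski (2026) obtain a comparable rate for pure packing and covering LPs by a different method.

**Theorem 1.** *Let $G$ be a sum of units and $\mathcal P$ a product of knapsack polytopes. Algorithm 1 performs $O(\varepsilon^{-1}\log^2n)$ iterations and returns $\hat x\in\mathcal P$. The affine function $\Lambda(x)=\sum_\kappa\hat y_\kappa\cdot\ell_\kappa(x)$ satisfies $\Lambda\ge G$ and*

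$$(1-\varepsilon)\max_{x\in\mathcal P}\Lambda(x)\le(1+18\varepsilon)G(\hat x)+\varepsilon\mu.$$

The proof is in Appendix A. Appendix B computes each projection in $O(n\log(n/\varepsilon))$ time.

**Corollary 1.** *For the relaxation (3), Algorithm 1 gives $G(\hat x)\ge(1-20\varepsilon)\max_{\mathcal P}G$ in time $\widetilde O(N/\varepsilon+|V|/\varepsilon^{3/2})$.*

*Proof.* Here $\mu=\max_jG(\mathbf e_j)\le\max_{\mathcal P}G$, so the ratio follows from Theorem 1. For each $i$, an iteration needs $m_i^\tau(z)$ for a fixed list of thresholds $\tau$, and one linear combination of the vectors $(\min\{m_i(j),\tau\})_j$. After the weights and thresholds are sorted once, prefix sums give both in linear time. An iteration therefore costs $\widetilde O(N+|V|/\sqrt\varepsilon)$. □

**Randomized Rounding.** The next lemma is the central estimate of the paper.

**Lemma 1.** *The relaxation (3) can be built in time $\widetilde O(N+|V|/\varepsilon)$, and has the following properties.*

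*(a) $(1-O(\varepsilon))f(S)\le G(\mathbf 1_S)\le f(S)$ for every $S\subseteq\mathcal N$.*

*(b) If $x\in[0,1]^n$ and $m_i(x)\ge K$ for all $i$, then $F_m(x)\ge\alpha_KG(x)$. In particular, $F_m\ge\alpha G$ on $[0,1]^n$.*

We combine it with pipage rounding (Ageev & Sviridenko, 2004), in the cost-preserving form used by Lv et al. (2026).

**Theorem 2.** *Let $f$ be any SCM and let $K$ be admissible. There are randomized algorithms returning a feasible set $S$ with the following guarantees.*

*(a) Under a cardinality or partition matroid constraint,*
$$\mathbb Ef(S)\ge(1-\varepsilon)\,\alpha_K\,\mathrm{OPT}\ge(1-\varepsilon)\,\alpha\,\mathrm{OPT},$$
*using $O(\varepsilon^{-1}\log^2n)$ iterations and $\widetilde O(N/\varepsilon+|V|/\varepsilon^{3/2})$ time.*

*(b) Under a knapsack constraint, at the same cost,*
$$\mathbb Ef(S)\ge(1-\varepsilon)\max\{\tfrac12,\ 1-\max_jc_j/B\}\,\alpha_K\,\mathrm{OPT}.$$

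*(c) Under a knapsack constraint, $\mathbb Ef(S)\ge(1-\varepsilon)\,\alpha\,\mathrm{OPT}$ in time $C(\varepsilon)\cdot\widetilde O(N)$.*

*(d) Under any matroid constraint, $\mathbb Ef(S)\ge(1-\varepsilon)\,\alpha\,\mathrm{OPT}$ in polynomial time.*

The constant $C(\varepsilon)$ is doubly exponential in a power of $1/\varepsilon$, so (b) is the practical choice for knapsacks. For 0/1 weights, interpolating $\phi_i$ at the integers gives at most $N$ units. The time in (a) is then $\widetilde O(N/\varepsilon)$, compared with $\widetilde O(nN/\varepsilon)$ in Fahrbach et al. (2026). Appendix E compares $\alpha_K$ with the earlier ratios.

## 4 Hardness of Approximation

A cardinality constraint is a special case of each constraint in Theorem 2. The following result therefore shows that $\alpha$ is optimal for all of them.

**Theorem 3.** *Fix an activation $\phi$ and $\varepsilon>0$. For SCMs with all activations equal to $\phi$ and weights in $[0,1]$, it is NP-hard to approximate the maximum under a cardinality constraint within $\alpha(\phi)+\varepsilon$.*

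The reduction adapts those of Feige (1998), Dudycz et al. (2020) and Barman et al. (2021), using a gadget with two different weights. We start from Proposition 3.2 of Barman et al. (2021). For every integer $h\ge2$ and $\delta>0$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a regular $h$-uniform hypergraph $(U,E)$, a label set $\mathcal L$, and maps $\pi_{e,v}:\mathcal L\to\Sigma$ for $v\in e\in E$. One must distinguish two cases.

- **Yes.** Some labeling of $U$ makes all $h$ projected labels equal on every edge.
- **No.** Under every labeling, at most a $\delta$ fraction of the edges have two equal projected labels.

*Proof of Theorem 3.* Choose a rational $t>0$ with $\mathbb E\phi(Z_t)/\phi(t)\le\alpha(\phi)+\varepsilon/4$. This is possible because the ratio is continuous between consecutive integers. Scale so that $\phi(t)=1$. Write $\phi(z)=\lambda z+\phi_0(z)$ with $\lambda=\lim_{z\to\infty}\phi(z)/z$. Then $\phi_0$ is concave and nondecreasing, and $\phi_0(z)/z\to0$.

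Let $w\in[0,1]^h$ have $\lfloor t\rfloor$ entries equal to 1, one entry $t-\lfloor t\rfloor$, and zeros elsewhere. Let $Y_1,Y_2,\dots$ be independent uniformly chosen entries of $w$. The sequence $\Psi(s)=\mathbb E\phi_0(Y_1+\dots+Y_s)$ is nonnegative and concave. As $h\to\infty$, the sum $Y_1+\dots+Y_h$ converges to $Z_t$ in total variation, with bounded second moment. We can therefore choose $h$, then $M$, then $\delta$, so that

$$\Psi(h)\le\mathbb E\phi_0(Z_t)+\varepsilon/4,\qquad\phi_0(Mt)/M\le\varepsilon/4,\qquad\delta(hM)^2\phi_0(Mt)<\varepsilon/4.$$

The ground set is $U\times\mathcal L$, and the cardinality bound is $|U|$. For each edge $e=(v_1,\dots,v_h)$ and each family $\omega=(\omega_a)_{a\in\Sigma}$ of permutations of $\{1,\dots,h\}$, define

$$m_{e,\omega}(v_p,l)=w_{\omega_a(p)},\qquad\text{where }a=\pi_{e,v_p}(l).$$

Elements on other vertices have weight zero. Let $f$ be the average of the functions $\phi\circ m_{e,\omega}$. There are only constantly many $\omega$, so the instance has polynomial size.

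In the Yes case, the set given by the labeling has $m_{e,\omega}(S)=t$ for all $e$ and $\omega$. Its value is 1.

In the No case, take any $S$ with $|S|=|U|$. Let $s_e$ count its elements on the vertices of $e$. By regularity, $s_e$ has average $h$. Also $\mathbb E_\omega m_{e,\omega}(S)=s_et/h$, so the linear part of $\phi$ contributes $\lambda t$. For $\phi_0$ there are three kinds of edges.

1. Suppose $s_e>hM$. By Jensen's inequality the edge contributes at most $\phi_0(s_et/h)\le(s_e/h)\phi_0(Mt)/M$. These edges add at most $\varepsilon/4$ to the average.
2. Suppose $s_e\le hM$ and two elements of $S$ on different vertices of $e$ have the same projection. Give each vertex a uniformly random label from those it has in $S$, or an arbitrary label if it has none. This produces an agreement on $e$ with probability at least $(hM)^{-2}$. Such edges thus form at most a $\delta(hM)^2$ fraction, and add less than $\varepsilon/4$.
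3. On any other edge, $m_{e,\omega}(S)$ is distributed as $\sum_an_aY_a$ for integers $n_a\ge0$ summing to $s_e$. Concavity gives $\phi_0(z+Y_1+\dots+Y_q)\ge\frac1q\sum_{r=1}^q\phi_0(z+qY_r)$. So replacing each $n_aY_a$ by a sum of $n_a$ independent copies cannot decrease the expectation, and the edge contributes at most $\Psi(s_e)$. By concavity of $\Psi$, these edges add at most $\Psi(h)$.

Since $\mathbb EZ_t=t$, we get $f(S)<\mathbb E\phi(Z_t)+3\varepsilon/4\le\alpha(\phi)+\varepsilon$. □

## Appendix A: Proof of Theorem 1

For $a\ge0$ and $b>0$, let $D(a,b)=a\ln(a/b)-a+b$. For vectors, let $D_u(x,z)=\sum_ju_jD(x_j,z_j)$. We use two scalar inequalities:

$$D(a,b)\ge\frac{(a-b)^2}{4b}\ \text{ if }a\le2b,\qquad\qquad b\le2a+2D(a,b).\tag{6}$$

The first follows from $\partial_a^2D=1/a$. The second follows from $0\le D(a,b/2)=D(a,b)+a\ln2-b/2$.

**Lemma 2.** *In stage $r$, every $x\in(1-\varepsilon)\mathcal P$ satisfies*

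$$\sum_{\kappa\in U_r}\bar y_{\kappa,r}\cdot\ell_\kappa(x)\le\sum_{\kappa\in U_r}G_\kappa(x_r)+\frac\varepsilon8\,p\cdot(x+z_0).$$

*Proof.* We have $\sum_{\kappa\in U_r}u_\kappa\le p$. Hence $g_t\le2p$ and $z_t\le w\le2z_{t-1}$.

Fix one unit and drop its index. Write

$$\lambda_t=u\cdot z_t,\quad\delta_t=z_t-z_{t-1},\quad\beta_t=u\cdot|\delta_t|,\quad D_t=D_u(z_t,z_{t-1}),$$
$$\omega_t=\|y_t\|_2^2,\quad\gamma_t=\|y_t-y_{t-1}\|_2.$$

Cauchy–Schwarz and (6) give $\beta_t^2\le4\lambda_{t-1}D_t$. Let $Q_t=t\,\ell(\bar z_t)$ and $H_t=\sum_{s=1}^t\ell(z_s)$, so that $H_t=Q_t+M\delta_t$.

For $t\ge2$, strong convexity of the problem defining $y_{t-1}$ gives

$$(y_t-y_{t-1})\cdot Q_{t-1}\ge\lambda_{t-2}(\omega_{t-1}-\omega_t)+\lambda_{t-2}\gamma_t^2.$$

Also $|\omega_t-\omega_{t-1}|\le2\gamma_t$, $|\lambda_t-\lambda_{t-2}|\le\beta_t+\beta_{t-1}$ and $\|M\delta_{t-1}\|_2\le2\beta_{t-1}$. Therefore

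$$\begin{aligned}(y_t-y_{t-1})\cdot H_{t-1}-\lambda_t(\omega_{t-1}-\omega_t)&\ge\lambda_{t-2}\gamma_t^2-4\gamma_t(\beta_t+\beta_{t-1})\\&\ge-8(\beta_t^2+\beta_{t-1}^2)/\lambda_{t-2}\\&\ge-64D_t-32D_{t-1},\end{aligned}$$

where the last step uses $\lambda_{t-1}\le2\lambda_{t-2}$. We have $y_t\cdot H_t-y_{t-1}\cdot H_{t-1}=y_t\cdot\ell(z_t)+(y_t-y_{t-1})\cdot H_{t-1}$ and $y_0=y_1$. Summing over $t$ gives

$$\sum_{t=1}^T\big[y_t\cdot\ell(z_t)+(\omega_{t-1}-\omega_t)\lambda_t\big]\le y_T\cdot H_T+96\sum_{t=1}^TD_t.\tag{7}$$

Comparing $y_T$ with the best vertex of the simplex shows $y_T\cdot Q_T\le TG_\kappa(x_r)+\lambda_{T-1}$. Since $\delta_T\le z_{T-1}$, we also have $y_T\cdot M\delta_T\le\lambda_{T-1}$. Two applications of (6) give

$$2\lambda_{T-1}\le4\lambda_T+4D_T\le8u\cdot x+8D_u(x,z_T)+4D_T.$$

So the right side of (7), summed over all units in $U_r$, is at most

$$T\sum_{\kappa\in U_r}G_\kappa(x_r)+8p\cdot x+8D_p(x,z_T)+100\sum_{t=1}^TD_p(z_t,z_{t-1}).\tag{8}$$

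Next, (5) and the definition of $w$ imply

$$\begin{aligned}g_t\cdot(x-z_t)&\le100\sum_jp_j\ln\frac{z_{t,j}}{z_{t-1,j}}\,(x_j-z_{t,j})\\&=100\big[D_p(x,z_{t-1})-D_p(x,z_t)-D_p(z_t,z_{t-1})\big].\end{aligned}$$

Add these inequalities to the sum of (7) over the units. On the left, this replaces each $z_t$ by $x$. The terms $(\omega_{t-1}-\omega_t)u\cdot x$ then telescope, to at least $-p\cdot x$ in total. On the right, the divergences in (8) are absorbed. We obtain

$$T\sum_{\kappa\in U_r}\bar y_{\kappa,r}\cdot\ell_\kappa(x)\le T\sum_{\kappa\in U_r}G_\kappa(x_r)+9p\cdot x+100D_p(x,z_0).$$

Finally, $D_p(x,z_0)\le(\ln n-1)\,p\cdot x+p\cdot z_0$. The choice of $T$ completes the proof. □

*Proof of Theorem 1.* The weights $\sigma_1,\dots,\sigma_L$ sum to 1, so $\hat x\in\mathcal P$. Each $\hat y_\kappa$ is a probability vector, so $\Lambda\ge G$.

Fix $x\in(1-\varepsilon)\mathcal P$. Define $A_{L+1}$ from the final $\hat x$, and let $W_r=\sum_{\kappa\in A_r}u_\kappa\cdot x$. In stage $r$ we have $p\cdot(x+z_0)\le2W_r+4\mu$.

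Consider the bonus unit in stage $r$ of some $\kappa\in A_{r+1}$. In the notation of Lemma 2, it has $y_t=(0,1)$ whenever $Q_t(1)\ge Q_t(2)+2\lambda_{t-1}$. For $t\ge T/2$ this condition holds, because

$$Q_t(2)+2\lambda_{t-1}\le4\varepsilon T\,u_\kappa\cdot x_r<8\varepsilon Tb_\kappa/\sigma_r\le Q_t(1).$$

This bonus unit therefore contributes at least $\frac\varepsilon2u_\kappa\cdot x$ to the left side of Lemma 2. The other bonus units contribute nonnegative amounts. Hence

$$\sum_{\kappa\in A_r}\bar y_{\kappa,r}\cdot\ell_\kappa(x)+\frac\varepsilon2W_{r+1}\le\sum_{\kappa\in A_r}\Big[G_\kappa(x_r)+\varepsilon\min\Big\{\frac{16b_\kappa}{\sigma_r},u_\kappa\cdot x_r\Big\}\Big]+\frac\varepsilon4W_r+\frac\varepsilon2\mu.$$

Add $\sum_{\kappa\notin A_r}b_\kappa$ to both sides, multiply by $\sigma_r$, and sum over $r$. Apart from the $W$ terms, the left side becomes $\Lambda(x)$. We bound the remaining terms as follows.

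- Since $\sigma_{r+1}=2\sigma_r$, the $W$ terms telescope. They leave at most $\varepsilon\sigma_1W_1/4\le\varepsilon\mu/4$, because $W_1\le n\mu$ and $\sigma_1\le1/n$.
- The ordinary terms of a unit $\kappa$ total at most $G_\kappa(\hat x)$. If $\kappa\in A_L$, this is concavity. Otherwise (4) gives $G_\kappa(\hat x)=b_\kappa$.
- The bonus terms of $\kappa$ total at most $\varepsilon\min\{18b_\kappa,u_\kappa\cdot\hat x\}$. Indeed, its last active stage gives at most $16\varepsilon b_\kappa$, and the earlier stages give at most $2\varepsilon b_\kappa$ together. By (4), the total is at most $18\varepsilon G_\kappa(\hat x)$.

Thus $\Lambda(x)\le(1+18\varepsilon)G(\hat x)+\varepsilon\mu$. As $\Lambda(0)\ge0$, we have $\Lambda((1-\varepsilon)x')\ge(1-\varepsilon)\Lambda(x')$ for all $x'\in\mathcal P$. The theorem follows. □

## Appendix B: Projection Algorithms

It suffices to satisfy (5) on each factor of $\mathcal P$, so consider one knapsack polytope. In Algorithm 1 we have $c\cdot w\le2B$ and $\mu/n\le p_j\le3\mu$. For $\nu\ge0$, put

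$$z_j(\nu)=\min\{1,\ w_je^{-\nu c_j/p_j}\},\qquad\Gamma(\nu)=c\cdot z(\nu).$$

Then $p_j\ln(w_j/z_j)=\nu c_j+\zeta_j$, where $\zeta_j\ge0$ vanishes unless $z_j=1$. The sum in (5) is therefore at most $\nu((1-\varepsilon)B-\Gamma(\nu))$. If $\Gamma(0)\le B$, we return $z(0)$. Otherwise, any $\nu$ with $\Gamma(\nu)\in[(1-\varepsilon)B,B]$ will do.

At $\nu_-=\varepsilon\mu/(nB)$ we have $\Gamma(\nu_-)\ge e^{-\varepsilon}\Gamma(0)\ge(1-\varepsilon)B$. At $\nu_+=12n\mu/B$, items with $c_j\le B/(4n)$ contribute at most $B/4$, and the others contribute at most $2B/e$. So $\Gamma(\nu_+)\le B$.

As a function of $\ln\nu$, $\Gamma$ is nonincreasing and has Lipschitz constant at most $c\cdot w/e\le B$. Testing the endpoints and bisecting on $\ln\nu$ therefore succeeds within $O(\log(n/\varepsilon))$ evaluations of $\Gamma$.

## Appendix C: Proof of Lemma 1

Fix a modular function $m$ with weights $a_j\in[0,1]$, and a vector $x\ge0$. Write $t=m(x)=k+\theta$ with $k=\lfloor t\rfloor$. The function

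$$\psi(s)=\min\{s,\ \theta,\ m^s(x)-ks\},\qquad s\in[0,1],$$

is concave and piecewise linear. It vanishes at 0, is at most $s$, and attains its maximum $\theta$ at 1. Its slopes are therefore nonincreasing and lie in $[0,1]$. Taking its right derivative as $\Pr[\xi>s]$ defines a finitely supported random variable $\xi\in[0,1]$ with $\mathbb E\min\{\xi,s\}=\psi(s)$.

This one variable represents (2) for all caps $b$ at once.

**Lemma 3.** *For every $b>0$, $G_{m,b}(x)=\mathbb E\min\{k+\xi,b\}$. If $x\in\{0,1\}^n$, then $k+\xi=m(x)$ surely. Moreover, $G_{m,b}$ is a unit.*

*Proof.* Write $b=q+s$ as in (2). We may replace the middle term of (2) by $t$. For $b\ge1$ it equals $t$, and for $b<1$ it equals the third term and is at most $t$. Note also that $m^s(x)\ge st$. There are three cases.

- If $q<k$, the third term is at least $q(1-s)+s(q+1)=b$, and $t\ge b$. Both sides equal $b$.
- If $q>k$, the third term is at least $t(1-s)+st=t$, and $b\ge k+1$. Both sides equal $t$.
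- If $q=k$, both sides equal $k+\psi(s)$.

Now let $x=\mathbf 1_S$. If more than $k$ weights in $S$ exceed $s$, then $m^s(x)\ge(k+1)s$. Otherwise $m^s(x)\ge t-k(1-s)=ks+\theta$. In both cases $\psi(s)=\min\{s,\theta\}$, so $\xi=\theta$.

It remains to check (4), which is immediate when $q=0$. Let $q\ge1$. If $t\ge q+1$, the first case gives the value $b$. If $t<q+1\le2q$, the third term is at least $q(1-s)+st\ge t/2$. □

The next inequality combines the Poisson comparison of Barman et al. (2021), which is the case of 0/1 weights, with the Poisson multiplier of Makarychev & Sviridenko (2018). Only the fractional part of the load is multiplied.

**Lemma 4 (Decoupling with bounded weights).** *Let $x\in[0,1]^n$, and let $X_j$ be independent Bernoulli variables with means $x_j$. Take $\xi$ independent of the Poisson variables. Then every activation $\phi$ satisfies*

$$\mathbb E\phi\Big(\sum_ja_jX_j\Big)\ge\mathbb E\phi(Z_{k+\xi}).$$

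*Proof.* For a finitely supported measure $\nu$ on $[0,1]$, let $Y_\nu=\sum_aa\,\mathrm{Poi}(\nu(\{a\}))$, with independent Poisson variables. Put $\nu_1=\sum_jx_j\delta_{a_j}$ and $\nu_0=k\delta_1+\mathrm{law}(\xi)$. We make three comparisons.

First, a concave $\chi$ satisfies $\chi(z)\le\chi(0)+z(\chi(1)-\chi(0))$ at all integers $z\ge0$, with equality at 0 and 1. Replacing each $X_j$ in turn by $\mathrm{Poi}(x_j)$ therefore gives $\mathbb E\phi(\sum_ja_jX_j)\ge\mathbb E\phi(Y_{\nu_1})$.

Second, for all $s\in[0,1]$,

$$\int\min\{a,s\}\,d\nu_1(a)=m^s(x)\ge ks+\psi(s)=\int\min\{a,s\}\,d\nu_0(a).$$

On a finite subset of $[0,1]$, a nondecreasing concave $\chi$ with $\chi(0)=0$ agrees with a nonnegative combination of the functions $\min\{\cdot,s\}$. Hence $\int\chi\,d\nu_1\ge\int\chi\,d\nu_0$ for all such $\chi$. Let $\nu_\tau=(1-\tau)\nu_0+\tau\nu_1$. Differentiating in the finitely many Poisson means gives

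$$\frac d{d\tau}\mathbb E\phi(Y_{\nu_\tau})=\int\mathbb E\big[\phi(Y_{\nu_\tau}+a)-\phi(Y_{\nu_\tau})\big]\,d(\nu_1-\nu_0)(a).$$

Termwise differentiation is valid because $\phi$ grows at most linearly. The integrand is a function $\chi$ of the kind above, so the derivative is nonnegative. Thus $\mathbb E\phi(Y_{\nu_1})\ge\mathbb E\phi(Y_{\nu_0})$.

Third, $Y_{\nu_0}$ is distributed as $Z_k+\xi_1+\dots+\xi_{\Pi_0}$, where the $\xi_r$ are independent copies of $\xi$. When $\Pi_0\ge1$, concavity gives

$$\phi(Z_k+\xi_1+\dots+\xi_{\Pi_0})\ge\frac1{\Pi_0}\sum_{r=1}^{\Pi_0}\phi(Z_k+\Pi_0\xi_r).$$

Taking expectations, $\mathbb E\phi(Y_{\nu_0})\ge\mathbb E\phi(Z_k+\Pi_0\xi)=\mathbb E\phi(Z_{k+\xi})$. □

*Proof of Lemma 1.* We first construct $\tilde\phi$ from an activation $\phi$. Every value $m(S)$ lies in $\{0\}\cup[1/R,n]$. Interpolate $\phi$ linearly at 0 and at the nodes $t_r=(1+\varepsilon)^r/R$, $r\ge0$. Stop at the first node that is at least $n$, and continue with a constant. This loses at most a factor $1+\varepsilon$ on $[1/R,n]$.

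All slopes of the interpolant are at most $R\phi(t_0)$. Put the slopes below $\varepsilon\phi(t_0)/n$ in one class, and divide the others into geometric classes of ratio $1+\sqrt\varepsilon$. Keep the nodes 0 and $t_0$, the last node, every $\lceil\varepsilon^{-1/2}\rceil$-th node, and every node where the class changes. Let $\tilde\phi\le\phi$ interpolate these $O(\varepsilon^{-1/2}\log(nR/\varepsilon))$ nodes.

Between consecutive positive kept nodes $z<z'$, we have $z'-z=O(\sqrt\varepsilon)z$ and $z'\le2n$. The slopes there differ by at most $\max\{\sqrt\varepsilon\phi(z)/z,\ \varepsilon\phi(t_0)/n\}$. The chord therefore loses $O(\varepsilon)\phi(z)$, so $\tilde\phi\ge(1-O(\varepsilon))\phi$ on $[1/R,n]$. Its drops in slope are the coefficients in (3), and the construction takes the stated time.

Let $T_i$ be the variable $k+\xi$ associated with $m_i$ and $x$. Lemma 3 gives $G(x)=\sum_i\mathbb E\tilde\phi_i(T_i)$, and $T_i=m_i(x)$ at integral points. This proves (a).

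For (b), note that $T_i\ge\lfloor m_i(x)\rfloor\ge K$. Apply Lemma 4 and condition on $T_i$:

$$F_m(x)\ge\sum_i\mathbb E\phi_i(Z_{T_i})\ge\alpha_K\sum_i\mathbb E\phi_i(T_i)\ge\alpha_KG(x).\qquad\square$$

## Appendix D: Proof of Theorem 2

We prove each bound with $1-O(\varepsilon)$ in place of $1-\varepsilon$. Rescaling $\varepsilon$ gives the theorem.

*Pairwise rounding* takes two fractional coordinates $j,j'$ in the same factor of $\mathcal P$. It moves along $\mathbf e_j/c_j-\mathbf e_{j'}/c_{j'}$ to one of the two points where this line leaves the cube, with probabilities that preserve the mean. The cost is unchanged, and by convexity $\mathbb EF_m$ does not decrease. After at most $n$ steps, each factor has at most one fractional coordinate.

**Parts (a) and (b).** Raise the output of Algorithm 1 to a maximal point $x\in\mathcal P$. Corollary 1 and Lemma 1 give $F_m(x)\ge(1-O(\varepsilon))\alpha_K\mathrm{OPT}$. In (a), every block sum of $x$ is an integer, so pairwise rounding ends at a feasible set.

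In (b), return the better of two solutions. The first follows Lv et al. (2026): round $x$, drop the fractional item, and compare with the best singleton. By submodularity its expected value is at least $F_m(x)/2$. For the second, let $\gamma=\max_jc_j/B$, round $(1-\gamma)x$, and include the fractional item. This set is feasible, and its expected value is at least $F_m((1-\gamma)x)\ge(1-\gamma)F_m(x)$.

**Part (d).** Maximizing (3) over a matroid polytope is a linear program with a polynomial-time separation oracle. Solve it, and apply Lemma 1 and pipage rounding.

**Part (c).** As in Badanidiyuru & Vondrák (2014) and Ene & Nguyen (2019), we guess approximate marginal values of a few optimal items and substitute the cheapest items with those values. The algorithm tries all guesses and returns the best feasible set it sees. We follow the branch in which every guess is correct. For the analysis, scale so that $\mathrm{OPT}=1$.

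*Large and small items.* Order an optimal set $O$ greedily by marginal value. Let $A$ consist of its first $h=\lceil\varepsilon^{-2}\rceil$ items, or all of $O$ if it has fewer. Every item of $O\setminus A$ has marginal value at most $1/h$ over $A$.

If $A\ne O$, put $B_0=B-c(A)$, which lies in $[B/R,B]$, and guess $\tau\in[\varepsilon B_0/2,\varepsilon B_0]$. Call an item *large* if its cost exceeds $\tau$, and *small* otherwise. Let $O_1$ be the large items of $A$, and $O_2$ the small items of $O$. At most $2/\varepsilon$ items of $O\setminus A$ are large, so $f(O_1\cup O_2)\ge1-2\varepsilon$. Put $B_1=B-c(O_1)$ and guess $B_2\in[(1-2\varepsilon)B_1,(1-\varepsilon)B_1]$.

If $A=O$, take $\tau=B_2=0$, so that $O_1=O$ and there are no small items. In both cases,

$$\tau\le B_2,\qquad(1-2\varepsilon)c(O_2)\le B_2,\qquad c(O_1)+B_2+\tau\le B.\tag{9}$$

Geometric grids give $\widetilde O(1/\varepsilon)$ candidates for $(\tau,B_2)$.

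*Generating candidate sets.* We build sets $S_1,S_2,\dots$, each of $|O_1|$ large items. In round $t$, maximize $G$ over the points

$$x=\sum_{s<t}\theta_s\mathbf 1_{S_s}+z,\qquad\theta\ge0,\quad\sum_s\theta_s\le1,\quad c\cdot z\le B_2,$$

where $z\in[0,1]^n$ is supported on the small items. In the variables $(\theta,z)$, the objective is a sum of units with $\mu\le h$, and the domain is a product of knapsack polytopes. Run Algorithm 1 with accuracy $\varepsilon/h$. It returns a point $\hat x_t$ and probability vectors $\hat y_\kappa$. These define an affine function $\Lambda_t\ge G$ on all of $\mathbb R^n_{\ge0}$, whose gradient we call $g_t$.

Let $f_{\max}=\max_jf(\{j\})\le1$. We have $0\le g_{t,j}\le\sum_\kappa u_{\kappa j}\le f_{\max}$. The *type* of a large item $j$ in round $t$ is the vector $(\lfloor hg_{r,j}/(\varepsilon f_{\max})\rfloor)_{r\le t}$. Guess how many items of $O_1$ have each type, and let $S_t$ consist of that many cheapest items of each type. Each item of $S_t$ can then be matched to a distinct item of $O_1$ of at least the same cost. Moreover,

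$$g_t(S_s)\ge g_t(O_1)-\varepsilon\qquad\text{for }s\ge t.\tag{10}$$

Say that round $t$ *fails* if $G(\hat x_t)<1-C_0\varepsilon$, for an absolute constant $C_0$. In a failing round, Theorem 1 and (9) give $\Lambda_t(0)\le2$ and $\Lambda_t(\mathbf 1_{S_s}+\mathbf 1_{O_2})\le G(\hat x_t)+O(\varepsilon)$ for $s<t$. Lemma 1(a) gives $\Lambda_t(\mathbf 1_{O_1}+\mathbf 1_{O_2})\ge1-O(\varepsilon)$. The implied constants do not depend on $C_0$. So for $C_0$ large enough, a failing round satisfies

$$g_t(S_s)\le g_t(O_1)-2\varepsilon\qquad\text{for }s<t.\tag{11}$$

*Bounding the number of rounds.* Inequalities (10) and (11) form a threshold pattern. Assos et al. (2023) use such patterns to bound the length of oracle-based algorithms. We bound ours by the standard dyadic averaging argument in Hilbert space.

The units of (3) satisfy $u_{\kappa j}\le b_\kappa$ and $u_{\kappa j}-v_{\kappa j}\le d_\kappa$. With the convention $0/0=0$, define

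$$\beta_j=\Big(\sum_\kappa u_{\kappa j},\ \Big(\frac{u_{\kappa j}}{\sqrt{b_\kappa}}\Big)_\kappa,\ \Big(\frac{u_{\kappa j}-v_{\kappa j}}{\sqrt{d_\kappa}}\Big)_\kappa\Big),\qquad\eta_t=\Big(1,\ \big(-\hat y_\kappa(1)\sqrt{b_\kappa}\big)_\kappa,\ \big(-\hat y_\kappa(3)\sqrt{d_\kappa}\big)_\kappa\Big).$$

Then $g_{t,j}=\eta_t\cdot\beta_j$ and $\|\beta_j\|_2^2\le3$. In a failing round, $\|\eta_t\|_2^2\le1+\Lambda_t(0)\le3$.

Suppose rounds $1,\dots,2^d$ all fail. For a dyadic interval $I$ of rounds, let $\beta_I$ be the average of $\sum_{j\in S_s}\beta_j$ over $s\in I$. Thus $\|\beta_I\|_2^2\le3h^2$. If $I$ has left half $I'$ and right half $I''$, apply (10) and (11) with $t=\min I''$. This gives $\|\beta_{I''}-\beta_{I'}\|_2\ge\varepsilon/\sqrt3$. By the parallelogram law,

$$\tfrac12\big(\|\beta_{I'}\|_2^2+\|\beta_{I''}\|_2^2\big)\ge\|\beta_I\|_2^2+\varepsilon^2/12.$$

Iterating over the $d$ levels gives $d\le36h^2/\varepsilon^2$. Hence one of the first $2^{O(\varepsilon^{-6})}$ rounds succeeds, and the algorithm stops each branch after that many rounds.

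*Rounding.* After every round, apply pairwise rounding to the small coordinates and include the last fractional item. This gives a set $J$ of cost at most $B_2+\tau$. Then try $I\cup J$ for every $I\subseteq\bigcup_{s<t}S_s$.

The subsets of $\bigcup_{s<t}S_s$ that can be matched into $O_1$, each item to one of at least the same cost, form a transversal matroid. The large part of $\hat x_t$ lies in its polytope. By pipage rounding, some independent set $I$ has $f(I\cup J)\ge F_m(\sum_s\theta_s\mathbf 1_{S_s}+\mathbf 1_J)$. By (9), $I\cup J$ is feasible. In a successful round, the best feasible set tried thus has expected value at least

$$F_m(\hat x_t)\ge\alpha G(\hat x_t)\ge(1-C_0\varepsilon)\alpha.$$

The numbers of rounds, type guesses and subsets depend only on $\varepsilon$. The total time is therefore $C(\varepsilon)\cdot\widetilde O(N)$. □

## Appendix E: The Value of $\alpha$

**Comparison with Makarychev & Sviridenko (2018).** The variable $Z_t$ is a convex combination of the variables $t\Pi_r$. By concavity, $\mathbb E\phi(Z_t)\ge\mathbb E\phi(t\Pi_0)\ge(1-1/e)\phi(t)$. So $\alpha(\phi)$ is at least their ratio, and at least $1-1/e$.

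**Comparison with Barman et al. (2021).** The function $t\mapsto\mathbb E\phi(Z_t)$ is concave between consecutive integers. If $\phi$ is linear on each such interval, the infimum defining $\alpha(\phi)$ can be restricted to integers. It is then the Poisson concavity ratio. For 0/1 weights we may always replace $\phi$ by its interpolant at the integers, so Theorem 2 recovers their ratio up to $\varepsilon$.

**Comparison with Lv et al. (2026).** We have $\phi(z)\ge\phi(t)\min\{1,z/t\}$, $\mathbb EZ_t=t$ and $\operatorname{Var}Z_t\le t$. Hence, for $K\ge1$,

$$\alpha_K\ge\inf_{t\ge K}\Big(1-\frac{\mathbb E|Z_t-t|}{2t}\Big)\ge1-\frac1{2\sqrt K}.$$

Normalize each $m_i$ to have largest weight 1, and exclude the trivial case in which $\mathcal N$ is feasible. Every maximal point then has $\sum_jx_j\ge k$, with $k$ as in (1), so $K=\lfloor\Delta\rfloor$ is admissible.

If $K=0$, then $\rho\le1-1/e\le\alpha$. Let $K\ge1$. For $\eta\ge1/(2\sqrt K)$, the first factor of $\rho$ is at most $1-1/(2\sqrt K)$. For smaller $\eta$ we have $\eta^2\Delta\le1/2$, so the second factor is below $1/2$. Thus $\alpha_K\ge\rho$ on every instance.

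**An example.** Let $\phi(t)=\min\{t,3/2\}$. The ratio $\mathbb E\phi(Z_t)/\phi(t)$ is nondecreasing for $t\ge3/2$. On $(0,1]$ and $[1,3/2]$ it is a concave function divided by $t$, so its minimum is at $t=1$ or $t=3/2$. At $t=1$ it equals $3/2-2/e\approx0.764$. At $t=3/2$,

$$\mathbb E\big(\tfrac32-\Pi_1-\tfrac12\Pi_0\big)_+=\big(\tfrac32+1+\tfrac14+\tfrac12\big)e^{-2}=\tfrac{13}4e^{-2}.$$

Therefore $\alpha(\phi)=1-13/(6e^2)\approx0.707$, and the hard instances of Theorem 3 use the two weights $1$ and $1/2$.
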